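# How Much Sensing Information Guarantees Accurate Estimation of an Unstable Scalar System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. showed that a noiseless unstable linear system can be estimated with vanishing mean-square error if the posterior covariance is regular and the directed information rate exceeds $R_{\rm exp}+R_{\rm NG}$. Here $R_{\rm exp}$ is the expansion rate and $R_{\rm NG}$ is the posterior non-Gaussianity rate. This paper determines what the information rate guarantees when the second term is dropped. We consider a noiseless scalar plant with pole $a>1$ and initial state uniform on $[-a,a]$. The sensor is any time-invariant memoryless law that locates the state to within unit distance.

For necessity, we construct for every $a>1$ and $N>0$ a sensor that attains the rate $R_{\rm exp}+N$, with regular covariance and $R_{\rm NG}=N$, yet leaves an error floor under every controller. The threshold of Li et al. therefore cannot be lowered. For sufficiency, we show that whenever some controller attains the rate $R_{\rm exp}+N$, a randomized controller achieves asymptotic mean-square estimation error at most $Ce^{-cN/(a^2-1)}$, with absolute constants $c$ and $C$. No condition on the posterior is required.

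For $a\ge2$ and $\varepsilon\le10^{-4}$, the two bounds match up to absolute constant factors. The rate that guarantees error $\varepsilon$ over this sensor class is $\Theta(e^{2R_{\rm exp}}\ln(1/\varepsilon))$ nats per step, which is exponential in the expansion rate.

## I. Introduction

An information rate is a useful sensor specification only if it predicts how accurately the state can be tracked. A sensor may report a great deal about the fine digits of the state while leaving a leading digit in doubt. The posterior entropy then falls, but the mean-square error does not. We ask how large the information rate must be before a given accuracy is certain to be achievable.

When measurements can be encoded freely, the data-rate theorem gives the answer: the rate must exceed the expansion rate $R_{\rm exp}$ of the plant [3], [4]. Over noisy channels, moment stability also requires a reliability condition. Even there, Shannon capacity above $R_{\rm exp}$ gives almost sure convergence of a noiseless scalar plant [5].

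Li et al. [1] studied the case in which a prescribed observation law replaces the encoder. They proved that the directed information rate $\mathcal I$ must be at least $R_{\rm exp}$. Under posterior covariance regularity, they also proved that

$$\mathcal I>R_{\rm exp}+R_{\rm NG}\tag{1}$$

drives the estimation error to zero. The term $R_{\rm NG}$ vanishes under curvature conditions, which were also used in [2]. For other sensors, evaluating it requires knowledge of the posterior.

Some obstructions for fixed sensors are known. Ding et al. [6] showed that multiplicative observation noise prevents second-moment stabilization of sufficiently unstable plants, although the information per step is potentially unbounded. Lalley [7] and Lalley and Nobel [8] showed that homoclinic pairs of orbits prevent consistent denoising of chaotic systems in Gaussian noise. Our examples adapt the latter idea to a controller that chooses where to measure. We know of no earlier result that determines the accuracy implied by a given directed information rate.

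The question has two parts. First, can the term $R_{\rm NG}$ in (1) be reduced, perhaps after redesigning the controller? Second, if it cannot, does information above $R_{\rm exp}$ guarantee anything? We answer both for the scalar plant and sensor class of Section II. The contributions are as follows.

- We show that (1) is sharp at every positive pair $(R_{\rm exp},R_{\rm NG})$. There is a time-invariant sensor that attains equality in (1) with regular covariance, and no controller makes its error vanish. Hence no finite function of $R_{\rm exp}$ alone is a sufficient rate.

- We show that the obstruction occurs for smooth sensors with additive noise. It occurs at every finite rate above $R_{\rm exp}$ when the pole $a$ is an integer or, more generally, a Pisot number. It occurs up to rates of order $a^2$ for every real $a\ge4$.

- We prove a sufficiency theorem that needs no regularity of the likelihood or the posterior. Any controller attaining $\mathcal I\ge R_{\rm exp}+N$ can be converted into a randomized controller whose estimation error is exponentially small in $N/(a^2-1)$.

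- We conclude that, for $a\ge2$ and $\varepsilon\le10^{-4}$, the rate that guarantees error $\varepsilon$ is
$$\mathcal I^\star(a,\varepsilon)=\Theta\big(e^{2R_{\rm exp}}\ln(1/\varepsilon)\big).$$

Section II gives the model. Section III constructs the sensors. Section IV proves the sufficiency theorem and combines the bounds. Section V concludes.

*Notations:* Information is measured in nats. We write $h$ for differential entropy and $D_{\rm KL}$ for Kullback–Leibler divergence, and $y^t=(y_0,\ldots,y_t)$. We use two standard facts [9]. Mutual information is the supremum of its values over finite quantizations. Divergence and mutual information are lower semicontinuous under weak convergence. Applying the second fact to the divergence from a fixed Gaussian gives

$$\limsup_{n}h(X_n)\le h(X)\tag{2}$$

whenever $X_n\to X$ in distribution and $\mathbb E X_n^2\to\mathbb E X^2<\infty$.

## II. System Model and Preliminaries

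### A. System Dynamics and Observations

The plant is

$$z_{t+1}=az_t+u_t,\qquad a>1,\qquad z_0\sim\mathrm{Unif}[-a,a],$$

so $R_{\rm exp}=\ln a$. A *sensor* is a Markov kernel $W(dy\mid z)$, applied memorylessly and identically at every step.

**Assumption 1.** There is a measurable map $\gamma$ such that, for every $z\in\mathbb R$, we have $|\gamma(y)-z|\le1$ almost surely under $W(\cdot\mid z)$.

This assumption makes the estimation error bounded, so that only its size is in question. The initial interval has the width that one such reading leaves one step later.

A *policy* chooses $u_t$ as a measurable function of $y^t$ and an independent random seed. Conditioning on observations always includes the seed. Under any policy,

$$z_t=a^tz_0+c_t,\tag{3}$$

where $c_t$ is known from $y^{t-1}$. The posterior variance $P_t:=\mathrm{Var}(z_t\mid y^t)$ is at most $1$, and $\mathbb E P_t$ is the minimum mean-square estimation error.

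### B. Directed Information and Non-Gaussianity Rates

By (3) and the chain rule, the cumulative directed information is

$$I_t:=\sum_{k=0}^tI(z_k;y_k\mid y^{k-1})=I(z_0;y^t)=\ln(2a)+tR_{\rm exp}-h(z_t\mid y^t).\tag{4}$$

Let $D_t$ be the divergence of the posterior from the Gaussian with the same mean and variance. As in [1], set

$$\mathcal I:=\liminf_{t\to\infty}\frac{I_t}{t+1},\qquad R_{\rm NG}:=\limsup_{t\to\infty}\frac{\mathbb E D_t}{t+1}.$$

We call the loop *covariance regular* if $P_t>0$ almost surely and $\sup_t\mathrm{Var}(\ln P_t)<\infty$. Since the state is scalar and $P_t\le1$, this is [1, Assumption 1].

**Remark 1.** We have $\mathbb E D_t=\frac12\mathbb E\ln(2\pi eP_t)-h(z_t\mid y^t)$. Suppose that $I_t=(R_{\rm exp}+N)t+o(t)$ and $\sup_t\mathbb E(\ln P_t)^2<\infty$. Then (4) shows that the loop is covariance regular, with $R_{\rm NG}=N$ and $\mathcal I=R_{\rm exp}+N$.

### C. Definitions of Error Floor and Guaranteeing Rate

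**Definition 1 (Error Floor).** The error floor $\mathcal E(W)$ is the infimum over policies of $\limsup_t\mathbb E P_t$.

**Definition 2 (Guaranteeing Rate).** A rate $R$ *guarantees error* $\varepsilon$ if $\mathcal E(W)\le\varepsilon$ for every sensor that satisfies Assumption 1 and attains $\mathcal I\ge R$ under at least one policy. The infimum of such rates is $\mathcal I^\star(a,\varepsilon)$.

The policy that attains the rate and the policy that achieves the error may differ. A lower bound on $\mathcal I^\star$ must therefore hold against every policy.

## III. Necessary Conditions

This section builds sensors whose information cannot be turned into accuracy. Each has infinitely many modes, selected by the position of the state. Higher modes read finer digits and so supply fresh information. However, every mode is nearly blind to the same geometric sequence of displacements, and the dynamics carry these displacements into one another.

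### A. A Bound Valid for Every Policy

The sensors in this section have outputs $y=(y^{\rm c},y^{\rm f})$. The coarse output is $y^{\rm c}=z+v$, where $v$ has density $\phi(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Thus Assumption 1 holds. The fine output has a strictly positive conditional density $q(\cdot\mid y^{\rm c},z)$ with respect to a fixed measure. Define

$$\delta_i:=\tfrac15\sqrt{1-a^{-2}}\;a^{-i},\qquad 
\ell_{t,j}:=\sum_{k=0}^t\ln\frac{q(y^{\rm f}_k\mid y^{\rm c}_k,z_k)}{q(y^{\rm f}_k\mid y^{\rm c}_k,z_k+\delta_{j+t-k})},$$

and note that $\sum_{i\ge j}\delta_i^2=a^{-2j}/25$.

**Lemma 1.**

1. *Suppose that, for all $(y^{\rm c},z)$,*
$$\sum_{i\ge0}D_{\rm KL}\big(q(\cdot\mid y^{\rm c},z)\,\|\,q(\cdot\mid y^{\rm c},z+\delta_i)\big)\le B.\tag{5}$$
*Then, for every policy and every $n\ge1$,*
$$\frac1n\sum_{t<n}\mathbb E P_t\ge\frac{1-a^{-2}}{2000}\,e^{-2B}.$$
2. *If $\sup_{t,j}\mathbb E|\ell_{t,j}|^3<\infty$ under a policy, then $\sup_t\mathbb E(\ln P_t)^2<\infty$ under that policy.*

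*Proof.* Let $p_t$ be the posterior density of $z_t$, with mean $\hat z_t$. For every $x$ and $\delta$, we have $(x-\hat z_t)^2+(x+\delta-\hat z_t)^2\ge\delta^2/2$. Integrating against $\min\{p_t(x),p_t(x+\delta)\}$ gives

$$P_t\ge\frac{\delta^2}4\,\mathbb E\Big[\min\Big\{1,\frac{p_t(z_t+\delta)}{p_t(z_t)}\Big\}\,\Big|\,y^t\Big].$$

For a fixed observation history the controls are fixed. Displacing $z_t$ by $\delta_j$ therefore displaces $z_k$ by $\delta_{j+t-k}$. By Bayes' rule,

$$\frac{p_t(z_t+\delta_j)}{p_t(z_t)}=\mathbf 1\{z_0+\delta_{j+t}\le a\}\,\Lambda\,e^{-\ell_{t,j}},\qquad \Lambda:=\prod_{k=0}^t\frac{\phi(v_k-\delta_{j+t-k})}{\phi(v_k)}.$$

The squared Hellinger distance is subadditive over products, and $\|(\sqrt\phi)'\|_2^2=\pi^2/4$. Hence

$$\mathbb P(\Lambda<1/4)\le4\,\mathbb E(1-\sqrt\Lambda)^2\le\pi^2a^{-2j}/25.$$

The indicator vanishes with probability at most $a^{-j}/10$. Let $\mathcal G_{t,j}$ be the event that the indicator equals one and $\Lambda\ge1/4$. Then

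$$\mathbb P(\mathcal G_{t,j}^c)\le\tfrac12a^{-j},\qquad 
P_t\ge\frac{\delta_j^2}{16}\,\mathbb E\big[\mathbf 1_{\mathcal G_{t,j}}e^{-\ell_{t,j}^+}\mid y^t\big].\tag{6}$$

For part 1, take $j=0$. Jensen's inequality, conditionally on $\mathcal G_{t,0}$, gives

$$\mathbb E P_t\ge\frac{\delta_0^2}{32}\exp(-2\,\mathbb E\ell_{t,0}^+).$$

Each factor of $e^{-\ell_{t,0}}$ has conditional mean one, so $\mathbb E e^{-\ell_{t,0}}=1$. Since $x^+\le e^{x-1}$, it follows that $\mathbb E\ell_{t,0}^+\le\mathbb E\ell_{t,0}+1/e$.

In $\sum_{t<n}\mathbb E\ell_{t,0}$, the measurement at time $k$ contributes the expectation of the terms $i=0,\ldots,n-1-k$ of (5). This sum is therefore at most $nB$, whatever the policy. By convexity,

$$\frac1n\sum_{t<n}\mathbb E P_t\ge\frac{1-a^{-2}}{800}\,e^{-2B-2/e},$$

which proves part 1.

For part 2, let $M$ bound the third moments and let $j\ge1$. The event $\mathcal G_{t,j}\cap\{\ell_{t,j}\le j\}$ fails with probability at most $\frac12a^{-j}+Mj^{-3}$. Whenever its conditional probability given $y^t$ is at least $1/2$, (6) gives $P_t\ge\delta_j^2e^{-j}/32$. By Markov's inequality,

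$$\mathbb P\big(-\ln P_t>\ln(32/\delta_0^2)+j(1+2\ln a)\big)\le a^{-j}+2Mj^{-3}.$$

This bound is uniform in $t$. Together with $P_t\le1$, it proves part 2. ∎

Define the mode map $m(x):=\max\{0,\lfloor x/(10a)+1/2\rfloor\}$ and the *sweep policy*

$$u_t=10a(t+1)-ay^{\rm c}_t.$$

Under this policy $|z_t-10at|\le a$, so $m(z_t)=m(y^{\rm c}_t)=t$. Removing the known offsets turns the coarse outputs into $\bar y_k:=a^kz_0+v_k$.

**Lemma 2.** $I(z_0;\bar y^t)=tR_{\rm exp}+o(t)$.

*Proof.* The reading $\bar y_t$ confines $z_0$ to an interval of length $2a^{-t}$, which gives the lower bound. For the upper bound, subtract $a^{k-t}\bar y_t$ from $\bar y_k$ for each $k<t$. This map has unit determinant. With $v'$ an independent copy of $v$,

$$I(z_0;\bar y^t)=h(\bar y^t)-(t+1)h(v)\le\ln(2a^{t+1}+2)-h(v)+\sum_{i=1}^t\big[h(v-a^{-i}v')-h(v)\big].$$

The last sum is $o(t)$ by (2). ∎

### B. Necessity Results

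**Theorem 1 (Error Floor at Every Finite Rate).** *For every $a>1$ there is $\alpha(a)<\infty$, with $\alpha(a)\le1400/a^2$ when $a\ge2$, such that the following holds. For every $N>0$, some sensor satisfying Assumption 1 has both properties below.*

1. *Under the sweep policy, the loop is covariance regular, $R_{\rm NG}=N$, and $\mathcal I=R_{\rm exp}+N$.*
2. *Under every policy and for every $n\ge1$,*
$$\frac1n\sum_{t<n}\mathbb E P_t\ge\frac{1-a^{-2}}{2000}\,e^{-\alpha(a)N}.$$

*Proof.* We first construct a noise that has very low entropy but changes little under each displacement $\delta_i$.

Let $n_0,n_1,\ldots$ be independent integers with law $\rho e^{-\lambda|n|}$, where $\rho=\tanh(\lambda/2)$. Their entropy $-\ln\rho+\lambda/\sinh\lambda$ decreases continuously from $\infty$ to $0$ as $\lambda$ increases. Choose $\lambda$ so that it equals $\ln\frac{1+a}2$, and put $\mu:=\ln\frac{2a}{1+a}>0$. With an independent variable $\nu$ of density $\frac12e^{-|\nu|}$, define

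$$\eta_K:=\sum_{i<K}n_i\delta_i+\delta_K\nu.$$

This variable has a positive density, and its variance is bounded uniformly in $K$. Its entropy is finite and satisfies

$$h(\eta_K)\le K\ln\tfrac{1+a}2+\ln(2e\delta_K)\le1-\mu K.$$

For $i<K$, a shift by $\delta_i$ amounts to replacing $n_i$ by $n_i+1$. This changes the log-density of $\eta_K$ by at most $\lambda$. By data processing, the resulting divergence is at most $\lambda\,\mathbb E(|n_i-1|-|n_i|)=\lambda\rho$.

For $i\ge K$, the shift moves $\nu$ by $a^{K-i}$. Both the change in log-density and the divergence are then at most $a^{K-i}$. Summed over all $i$, the divergences are at most $K\lambda\rho+a/(a-1)$.

*The sensor.* For each $m\ge0$, choose $K_m$ so large that $H_m:=-h(\eta_{K_m})$ is positive and

$$\theta_m:=\frac N{H_m}\le2^{-m-1},\qquad \frac{K_m\lambda\rho+a/(a-1)}{H_m}\le\frac{2\lambda\rho}\mu.$$

The sensor sets $m=m(y^{\rm c})$, draws $b\sim\mathrm{Bernoulli}(\theta_m)$ and a fresh copy of $\eta_{K_m}$, and outputs

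$$y^{\rm f}=(b,\;bz+\eta_{K_m}).$$

*The error floor.* Condition (5) holds with $B=2N\lambda\rho/\mu$. Lemma 1 gives property 2 with $\alpha(a)=4\lambda\rho/\mu$.

Suppose that $a\ge2$. Since $\lambda/\sinh\lambda\le1$, we have $\rho\le2e/(1+a)$. The entropy at $\lambda=3$ is below $0.4<\ln\frac32$, so $\lambda<3$ and $\lambda/\rho\le3/\tanh(3/2)<3.32$. Hence $\lambda\rho\le100/a^2$. As $\mu\ge\ln\frac43$, we obtain $\alpha(a)\le1400/a^2$.

*Covariance regularity.* Under the sweep policy, the $b_k$ are independent with summable means $\theta_k$. Thus $\sum_kb_k$ has finite moments of all orders. Since $|\ell_{t,j}|\le\max\{\lambda,1\}\sum_kb_k$, part 2 of Lemma 1 applies.

*The information rate.* After the offsets are removed, the observations are conditionally independent given $z_0$. Also $h(a^kz_0+\eta_{K_k})\le k\ln a+O(1)$, by the variance bound. Therefore

$$I_t\le I(z_0;\bar y^t)+\sum_{k\le t}\theta_k\big[h(a^kz_0+\eta_{K_k})+H_k\big]\le(R_{\rm exp}+N)t+o(t).$$

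For the reverse inequality, let $\tau$ be the last time $k\le t$ with $b_k=1$, if there is one. Then

$$(1-2^{-k})\theta_k\le\mathbb P(\tau=k)\le\theta_k.$$

Given $\tau=k$, the observations determine $z_t+a^{t-k}\eta_{K_k}$. The conditional entropy of $z_t$ is then at most $t\ln a-H_k$. For every history it is also at most $\ln2$. Hence

$$h(z_t\mid y^t)\le\ln2+\sum_{\sqrt t\le k\le t}\mathbb P(\tau=k)\,(t\ln a-H_k)=-Nt+o(t).$$

By (4), $I_t=(R_{\rm exp}+N)t+o(t)$. Remark 1 now gives property 1. ∎

**Remark 2.** At no positive pair $(R_{\rm exp},R_{\rm NG})$ can the right side of (1) be lowered, or the inequality be made nonstrict. Since $\mathbb E z_{t+1}^2\ge a^2\,\mathbb E P_t$, the closed-loop state also fails to converge in mean square under every policy.

**Remark 3.** The sweep policy moves the state only in order to select modes. Suppose instead that the plant has an additional stable state $s_{t+1}=u'_t$ with $s_0>1$. Let the sensor use mode $\lfloor1/s_t\rfloor$ when $s_t>0$, and mode $0$ otherwise. The mode is again known to the estimator, and the proof is unchanged. The policy $u_t=-ay^{\rm c}_t$, $u'_t=1/(t+1)$ then gives property 1 with a bounded state.

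### C. Extension to Smooth Sensors with Additive Noise

The sensor of Theorem 1 delivers its extra information through rare measurements. The next result uses a smooth additive-noise model, in which each fine measurement carries a bounded amount of information.

Let $S(a):=\sum_{k\in\mathbb Z}\sin^2(\pi a^k)$. This sum is finite when $a$ is a Pisot number, because the distance from $a^k$ to the nearest integer then decays geometrically [10]. Examples are the golden ratio and all integers $a\ge2$.

**Proposition 1 (Smooth Sensors).** *For every $a>1$ and $N>0$, there is a bounded $C^\infty$ map $g:\mathbb R\to\mathbb C^{\lceil4N\rceil}$ such that the sensor*

$$y^{\rm c}=z+v,\qquad y^{\rm f}=g(z)+w,$$

*with $w$ standard complex Gaussian, has the following properties.*

1. *The sweep policy attains $\mathcal I=R_{\rm exp}+N$.*
2. *If $a$ is a Pisot number, both properties of Theorem 1 hold with $\alpha(a)=32S(a)+4a^{-2}$. For integer $a$, this is at most $430/a^2$.*
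3. *If $a\ge4$ is any real number and $N\le(a-1)^2/160$, then no policy achieves $\mathbb E P_t\to0$.*

*Proof.* See Appendix A. ∎

## IV. Sufficient Conditions

This section shows that the sensors above are the worst possible for $a\ge2$, up to constants. Given a policy with a high information rate, we replay its first $T$ steps at random times. Each replay measures fine digits of the state, and the dynamics later expand those digits to unit scale. We first turn Fisher information into a test. We then show that mutual information supplies enough Fisher information for these tests.

### A. From Mutual Information to Tests

Let $Z$ be uniform on $[-a,a]$, and let $Y$ take finitely many values. Let $G$ be a standard Gaussian independent of $(Z,Y)$. Write $f_\sigma(x,y)$ for the joint density of $(Z+\sigma G,Y)$, and define

$$J(\sigma):=\sum_y\int\frac{(\partial_xf_\sigma)^2}{f_\sigma}\,dx,$$

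where values of $Y$ with probability zero are omitted. Call $\sigma$ *regular* if $J(\sigma/2)\le8J(\sigma)$.

**Lemma 3 (Sign Test at a Regular Scale).** *Let $\sigma$ be regular and $0<\epsilon\le\sigma/4$. There is a function $\psi(x,y)\in[-1,1]$ such that, whenever $\epsilon/3\le|s|\le\epsilon$,*

$$\mathbb E\exp\Big(-\frac{\operatorname{sgn}(s)}{48}\,\psi(Z+s+\sigma G,Y)\Big)\le1-\frac{\epsilon^2J(\sigma)}{1152}.$$

*Proof.* See Appendix B. ∎

An uncertainty of size $w$ in the present state had size $wa^{-k}$ a time $k$ earlier. The next lemma bounds the total strength of the tests along this sequence. Its proof shows where the factor $a^2-1$ arises.

**Lemma 4 (Total Test Strength).** *Fix $w>0$ and an integer $T\ge1$, and let $\epsilon_k:=wa^{-k}$. There are numbers $\kappa_k$, $k>T$, such that*

$$\sum_{k>T}\kappa_k\ge\frac{I(Z;Y)-TR_{\rm exp}+\ln(w/a)}{64(a^2-1)}.$$

*Each $\kappa_k$ is either zero or equal to $\epsilon_k^2J(\sigma_k)$ for some regular $\sigma_k\ge4\epsilon_k$.*

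*Proof.* Denote the numerator by $Q$, and let $F(\sigma):=h(Z+\sigma G\mid Y)$. De Bruijn's identity states that $dF/d(\sigma^2)=J/2$, and $J$ is nonincreasing [11]. Put $x_m:=4\epsilon_T2^{-m}$ and $j_m:=x_m^2J(x_m)$. Then

$$\tfrac38\,j_{m-1}\le F(x_{m-1})-F(x_m)\le\tfrac32\,j_m.$$

Since $F\ge h(Z\mid Y)>-\infty$, the left inequality shows that $\sum_mj_m<\infty$. By (2), applied for each value of $Y$,

$$F(x_m)\to h(Z\mid Y)=\ln(2a)-I(Z;Y).$$

Also $F(x_0)\ge h(x_0G)\ge\ln x_0$. The right inequality therefore gives $\sum_{m\ge1}j_m\ge2Q/3$.

If $x_m$ is not regular, then $j_m<j_{m+1}/2$. Such indices carry at most half of the sum, so the regular indices $m\ge1$ carry at least $Q/3$.

Let $\bar J(x)$ be the largest value of $J(x_m)$ over regular $x_m\ge x$ with $m\ge1$, or zero if there is none. Set $\kappa_k:=\epsilon_k^2\bar J(4\epsilon_k)$. Then

$$\frac Q4\overset{(a)}\le\int_0^{x_0}\bar J(x)\,2x\,dx\overset{(b)}\le16(a^2-1)\sum_{k>T}\kappa_k,$$

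where

- (a) holds because, for each regular $x_m$, the interval $(x_{m+1},x_m]$ contributes at least $\frac34j_m$;
- (b) holds because $\bar J\le\bar J(4\epsilon_k)$ on $[4\epsilon_k,4a\epsilon_k]$. ∎

### B. Sufficiency Results

**Theorem 2 (Accuracy from the Information Rate).** *Let $a>1$ and $N>0$, and let the sensor satisfy Assumption 1. If some policy attains $\mathcal I\ge R_{\rm exp}+N$, then some randomized policy achieves*

$$\limsup_{t\to\infty}\mathbb E P_t\le325\exp\Big(-\frac{2^{-21}N}{a^2-1}\Big).$$

*Proof.* Let $p$ denote the exponential above. Put $w_i:=\frac32(\frac23)^i$, and fix $n$ with $w_n^2\le p$.

Run the given policy for $T$ steps, and let $Z$ be its initial state. For all large $T$, some finite-valued function $Y$ of its seed and its first $T$ observations satisfies

$$I(Z;Y)\ge(R_{\rm exp}+0.9N)T.$$

Fix such a $T$, large enough that also $\ln(w_n/a)\ge-0.1NT$ and

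$$\exp\Big(-\frac{0.7N}{64\cdot18432\,(a^2-1)}\Big)+\frac{a^{-T}}{a-1}\le p.\tag{7}$$

This is possible because $64\cdot18432<0.7\cdot2^{21}$.

*The replay policy.* Draw, all independently, fair bits $A_0,A_1,\ldots$, offsets $U_b$ uniform on $\{1,\ldots,T\}$, and dithers $C_t$ uniform on $[-2a,2a]$. Call slot $b\ge1$ *active* if $(A_{b-1},A_b)=(0,1)$.

In an active slot, a fresh copy of the given policy starts at time $t_b:=bT+U_b$. It treats $y_{t_b}$ as its first observation and supplies the controls at times $t_b,\ldots,t_b+T-2$. Its seed and its $T$ observations determine a value $Y_b$, by the function that defined $Y$. At all other times, apply

$$u_t=-a\gamma(y_t)+C_{t+1}.$$

Consecutive slots are never both active, so each replay ends before the step that precedes the next one. By Assumption 1, $z_{t_b}$ equals $C_{t_b}$ plus a term in $[-a,a]$ determined by the past.

Condition on $z_0$, on the schedule $(A_b,U_b)_b$, and on the run up to $y_{t_b-1}$. The event $|z_{t_b}|\le a$ then has probability $1/2$. Given this event, $(z_{t_b},Y_b)$ has the law of $(Z,Y)$.

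*One test.* Fix a time $t$. By (3), it suffices to estimate $\xi:=a^tz_0$. For a point $\zeta$ and a width $w\in\{w_0,\ldots,w_{n-1}\}$, we construct a test for the sign of $\zeta-\xi$.

Take $\epsilon_k$, $\kappa_k$ and $\sigma_k$ from Lemma 4, and set $\kappa_k=0$ for $k\le T$. When $\kappa_k>0$, let $\psi_k$ be the function of Lemma 3 for $(\sigma_k,\epsilon_k)$. Otherwise set $\psi_k=0$ and $\sigma_k=0$.

Lemma 4 gives $\sum_k\kappa_k\ge0.8NT/(64(a^2-1))$. Hence, for all large $t$, either the even slots or the odd slots form a set $\mathcal B$ with

$$\sum_{b\in\mathcal B}\sum_{u=1}^T\kappa_{t-bT-u}\ge\frac{0.7NT}{128(a^2-1)}.\tag{8}$$

For an active slot with lag $k_b:=t-t_b>T$, define

$$x_b:=c_{t_b}+\zeta a^{-k_b}=z_{t_b}+(\zeta-\xi)a^{-k_b}.$$

The first expression shows that the estimator can compute $x_b$. With independent standard Gaussians $G_b$, form

$$S:=\sum_{b\in\mathcal B\text{ active},\;k_b>T}\mathbf 1\{|x_b|\le a\}\,\psi_{k_b}(x_b+\sigma_{k_b}G_b,\,Y_b).$$

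The test declares $\zeta>\xi$ if and only if $S>0$.

*Its error probability.* Condition on $z_0$, and suppose that $w/3\le|\zeta-\xi|\le w$. Let $S'$ be the same sum with the indicators $\mathbf 1\{|z_{t_b}|\le a\}$. The conditional density of $z_{t_b}$ is at most $1/(4a)$, and the lags are distinct. Thus

$$\mathbb P(S\ne S')\le\sum_{k>T}\frac{wa^{-k}}{2a}\le\frac{a^{-T}}{a-1}.$$

With $\varsigma:=\operatorname{sgn}(\zeta-\xi)$,

$$\begin{aligned}
\mathbb P(\varsigma S'\le0)\le\mathbb E\,e^{-\varsigma S'/48}
&\overset{(a)}\le\mathbb E\prod_{b\in\mathcal B\text{ active}}\Big(1-\frac{\kappa_{k_b}}{2304}\Big)\\
&\overset{(b)}=\prod_{b\in\mathcal B}\Big(1-\frac1{9216\,T}\sum_{u=1}^T\kappa_{t-bT-u}\Big)\\
&\overset{(c)}\le\exp\Big(-\frac{0.7N}{64\cdot18432\,(a^2-1)}\Big),
\end{aligned}$$

where

- (a) conditions on the schedule and applies Lemma 3 to the replays successively, each indicator being one with conditional probability $1/2$;
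- (b) holds because slots of one parity are active independently with probability $1/4$ and have independent offsets;
- (c) follows from (8).

By (7), the test errs with conditional probability at most $p$.

*The estimator.* Let $\zeta_0$ be an integer nearest to $\gamma(y_t)-c_t$, so that $|\zeta_0-\xi|\le w_0$. For $i=0,\ldots,n-1$, apply the test for $(\zeta_i,w_i)$. Move $\zeta_i$ by $w_i/3$ toward the declared side of $\xi$ to obtain $\zeta_{i+1}$. The intervals $[\zeta_i-w_i,\zeta_i+w_i]$ are nested.

Suppose that $\xi$ lies in interval $i$ but not in interval $i+1$. Then $w_i/3\le|\zeta_i-\xi|\le w_i$, and test $i$ has erred. Given $z_0$, the point $\zeta_i$ belongs to a deterministic set of at most $4\cdot2^i$ points. By the union bound, this event has probability at most $4\cdot2^ip$. When it occurs, $|\zeta_n-\xi|\le2w_i$.

If it occurs for no $i$, then $|\zeta_n-\xi|\le w_n$. Therefore, for all large $t$,

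$$\mathbb E P_t\le\mathbb E(\zeta_n-\xi)^2\le w_n^2+36p\sum_{i\ge0}(8/9)^i\le325p.\qquad∎$$

**Remark 4.** Theorem 2 concerns estimation only. A sensor may be informative only far from the origin, and the replay policy need not keep the state small.

### C. The Guaranteeing Rate

**Corollary 1 (Exponential Information Requirement).** *For $a\ge2$ and $0<\varepsilon\le10^{-4}$,*

$$\frac{a^2}{1400}\ln\frac1{3000\,\varepsilon}\;\le\;\mathcal I^\star(a,\varepsilon)-R_{\rm exp}\;\le\;2^{21}a^2\ln\frac{325}\varepsilon.$$

*In particular, $\mathcal I^\star(a,\varepsilon)=\Theta(e^{2R_{\rm exp}}\ln(1/\varepsilon))$ uniformly over this range.*

*Proof.* For $a\ge2$, the sensor of Theorem 1 attains the rate $R_{\rm exp}+N$ and has

$$\mathcal E(W)\ge\tfrac1{3000}\,e^{-1400N/a^2}.$$

This exceeds $\varepsilon$ whenever $N$ is below the left side. The upper bound is Theorem 2. ∎

The constants have not been optimized. For $1<a<2$, Theorems 1 and 2 still give $\mathcal I^\star=\Theta(\ln(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on $a$. We do not determine that dependence as $a\to1$.

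## V. Conclusion

We determined how much accuracy a directed information rate guarantees for a noiseless scalar plant whose sensor locates the state to within unit distance. The non-Gaussianity term in the sufficient condition of [1] cannot be reduced, even when the controller is redesigned. Without that term, no finite rate guarantees convergence.

Excess information nevertheless gives an error guarantee that improves exponentially with the rate. For $a\ge2$, each constant-factor reduction of the worst-case error costs on the order of $e^{2R_{\rm exp}}$ nats per step. The sharp constant in this law remains open. So does the case of several unstable modes, where the information may be concentrated on one of them.

## Appendix A: Proof of Proposition 1

*Construction.* Let $C(s)$ be the mutual information between a uniform phase $\Theta$ and $\sqrt s\,e^{\mathrm i\Theta}+w$, where $w$ is a scalar complex Gaussian with $\mathbb E|w|^2=1$. By concavity and rotation invariance, no other phase law gives more information.

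We have $C(s)=s-D$, where $D$ is the divergence of the output law from the noise law. Bounding $D$ by the Rényi divergence of order two gives

$$D\le\ln\mathbb E\,e^{2s\cos\Theta}\le s^2.$$

Thus $C(s)\ge s/2$ for $s\le1/2$. Put $r:=\lceil4N\rceil$. By continuity, some $s\le1/2$ satisfies $rC(s)=N$, and then $rs\le2N$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and $10a$-periodic, with $\chi=1$ on $[-2a,2a]$, $\chi=0$ on $[4a,6a]$, and $|\chi'|\le1/a$. For nonnegative integers $K(m,l)$ chosen below, define

$$g_l(z):=\sqrt s\,\chi(z)\exp\big(2\pi\mathrm i\,a^{K(m(z),l)}z/\delta_0\big),\qquad l=1,\ldots,r.$$

If two points within distance $1$ have different modes, then $\chi$ vanishes at both. In particular, $g$ is smooth.

*Part 1.* Under the sweep policy, $\chi(z_k)=1$ and $m(z_k)=k$. Rotating away the known phases turns the fine outputs into

$$Y_{k,l}=\sqrt s\exp\big(2\pi\mathrm i\,a^{K(k,l)+k}z_0/\delta_0\big)+w_{k,l}.$$

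The noises remain standard, mutually independent, and independent of $z_0$ and the coarse noises. Conditional independence and Lemma 2 give $I_t\le(R_{\rm exp}+N)t+o(t)$.

Choose the $K(k,l)$ in lexicographic order. Given $\bar y^t$ and the earlier variables $Y_{k',l'}$, the state $z_0$ has a density. By the Riemann–Lebesgue lemma, the conditional law of the next phase tends to the uniform law as $K(k,l)\to\infty$. By lower semicontinuity and Fatou's lemma, we may choose $K(k,l)$ so that

$$I(z_0;Y_{k,l}\mid\bar y^t,\text{ earlier }Y_{k',l'})\ge C(s)-\frac1{k+1}\qquad\text{for all }t\le k^2.$$

We also require the integers $K(k,l)+k$ to be distinct. Apply the chain rule, starting with $\bar y^t$, and keep the terms with $k\ge\sqrt t$. With Lemma 2, this gives $I_t\ge(R_{\rm exp}+N)t-o(t)$.

*Part 2.* The divergence between the fine-output laws at $z$ and $z'$ is $\|g(z)-g(z')\|^2$. Moreover,

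$$|g_l(z+\delta_i)-g_l(z)|\le\sqrt s\,\big(2|\sin(\pi a^{K(m(z),l)-i})|+\delta_i/a\big).$$

Hence (5) holds with $B=2N(8S(a)+a^{-2})$, and Lemma 1 gives the stated floor. For integer $a$, we have $S(a)\le\pi^2/(a^2-1)$, which gives $\alpha(a)\le430/a^2$.

Under the sweep policy, $\chi=1$ at both $z_k$ and $z_k+\delta_{j+t-k}$. Thus $\ell_{t,j}$ is Gaussian with mean

$$4s\sum_{k\le t}\sum_l\sin^2(\pi a^{K(k,l)+k-t-j})$$

and variance twice that mean. The exponents are distinct, so the mean is at most $4sS(a)$. Part 2 of Lemma 1 and Remark 1 complete this part.

*Part 3.* We hide one fresh bit per step in a displacement that barely moves any phase. Let $\mathbf b=(b_1,b_2,\ldots)$ be fair bits, independent of each other and of everything else. Define

$$M_0=0,\qquad M_n=\lfloor aM_{n-1}\rfloor+b_n,\qquad X:=\lim_nM_na^{-n}.$$

Since $|M_n-aM_{n-1}|\le1$,

$$|a^nX-M_n|\le\frac1{a-1}\le\frac13\qquad\text{for all }n\ge0.\tag{9}$$

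Put $V:=z_0-\delta_0X$, and condition throughout on the event $|V|\le a-1$. This event has probability at least $3/4$. On it, the bits remain independent and fair given $V$, because $z_0$ is uniform. The state is

$$z_t=c_t+a^tV+\delta_0a^tX.$$

Suppose that some policy achieves $\mathbb E P_t\to0$. The error of its estimator then tends to zero in mean square under the conditioned law as well. By (9), rounding recovers $M_t$, and hence $b_t$, from $(V,y^t)$ with probability tending to one. Fano's inequality gives

$$I(\mathbf b;y^t\mid V)\ge t\ln2-o(t).\tag{10}$$

The one-step prediction error $e_t$ also tends to zero in mean square. By (2),

$$I(\mathbf b;y^{\rm c}_t\mid V,y^{t-1})\le h(v_t+e_t)-h(v)\to0.$$

For the fine output, consider the vector $\hat g$ with entries

$$\hat g_l:=\sqrt s\,\chi(y^{\rm c}_t)\exp\big(2\pi\mathrm i\,a^{K(m(y^{\rm c}_t),l)}(c_t+a^tV)/\delta_0\big).$$

It is known from $(V,y^{t-1},y^{\rm c}_t)$. By (9) and the properties of $\chi$,

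$$|g_l(z_t)-\hat g_l|\le\sqrt s\,\frac{2\pi+1}{a-1}.$$

Mutual information is at most the mean divergence from any reference output law. Taking the Gaussian centered at $\hat g$ as the reference gives

$$I(\mathbf b;y^{\rm f}_t\mid V,y^{t-1},y^{\rm c}_t)\le\frac{2N(2\pi+1)^2}{(a-1)^2}<0.67<\ln2.$$

Summing the coarse and fine bounds over time contradicts (10). ∎

## Appendix B: Proof of Lemma 3

Write $f=f_\sigma$, $r=\sqrt f$, and $r_s(x,y)=r(x-s,y)$. Primes denote derivatives in $x$, and integrals and $L^2$ norms include the sum over $y$. Put $\beta:=\|r'\|^2=J(\sigma)/4$.

We first bound $\|r''\|$. Let $\bar f=f_{\sigma/2}$, and let $\varphi$ be the centered Gaussian density of variance $3\sigma^2/4$. Then $f=\bar f*\varphi$ and $f''=\bar f'*\varphi'$. By the Cauchy–Schwarz inequality,

$$\frac{(f'')^2}f\le\frac{(\bar f')^2}{\bar f}*\frac{(\varphi')^2}\varphi.$$

Integrating and using the regularity of $\sigma$ gives

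$$\int\frac{(f'')^2}f\le\frac{4J(\sigma/2)}{3\sigma^2}\le\frac{32J(\sigma)}{3\sigma^2}.$$

Since $Z$ is bounded, $f$ has Gaussian tails, while $f'/f$ and $f''/f$ grow at most polynomially. Integration by parts therefore gives $\int(f')^2f''/f^2=\frac23\int(f')^4/f^3$. Hence

$$\|r''\|^2=\frac14\int\frac{(f'')^2}f-\frac5{48}\int\frac{(f')^4}{f^3}\le\frac{32\beta}{3\sigma^2}.$$

By Plancherel's theorem and the bounds $x^2-x^4/12\le2-2\cos x\le x^2$, every shift $u$ satisfies

$$\beta u^2\Big(1-\frac{8u^2}{9\sigma^2}\Big)\le\|r_u-r\|^2\le\beta u^2.\tag{11}$$

We use the bounded test statistic of Baraud and Birgé [12],

$$\psi:=\frac{r_\epsilon-r_{-\epsilon}}{r_\epsilon+r_{-\epsilon}},$$

with $\psi=0$ at values of $Y$ of probability zero. Exchanging $\epsilon$ and $-\epsilon$ changes the sign of $\psi$, so it suffices to treat $s\in[\epsilon/3,\epsilon]$. The pair $(Z+s+\sigma G,Y)$ has density $r_s^2$.

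Put $m=(r_\epsilon+r_{-\epsilon})/2$, $d=(r_\epsilon-r_{-\epsilon})/2$, and $e=r_s-m$. Since $\psi=d/m\in[-1,1]$,

$$r_s^2\psi=md+2ed+e^2\psi\ge md+d^2-(r_s-r_\epsilon)^2.$$

We have $\int md=0$, because $r_\epsilon$ and $r_{-\epsilon}$ have equal norms. Applying (11) with $2\epsilon\le\sigma/2$ and $|s-\epsilon|\le2\epsilon/3$ gives

$$\mathbb E\psi\ge\tfrac79\beta\epsilon^2-\tfrac49\beta\epsilon^2=\tfrac13\beta\epsilon^2.$$

Also $|r_\epsilon\psi|\le2|d|$, so

$$\mathbb E\psi^2=\|r_s\psi\|^2\le\big(2\|d\|+\|r_s-r_\epsilon\|\big)^2\le8\beta\epsilon^2.$$

Finally, $\exp(-x)\le1-x+x^2$ for $|x|\le1$. Therefore

$$\mathbb E\exp(-\psi/48)\le1-\frac{\beta\epsilon^2}{144}+\frac{\beta\epsilon^2}{288}=1-\frac{\epsilon^2J(\sigma)}{1152}.\qquad∎$$
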